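# Optimal Regions of Binary Search Trees and Rotation: A Short Proof by Raising One Weight

Claude

*Autonomous unpublished manuscript*

**Abstract** *The optimal region of a binary search tree (BST) is the set of key weights for which the tree has minimum weighted path length. Onishi and Hoshi showed that every optimal region is non-empty and convex, and that two BSTs which differ by a single rotation have adjacent regions.*

*We give a short, self-contained proof of both results. It uses one operation, raising the weight of a single key, and needs no numerical estimate. The proof covers rotations at any depth, including those with empty subtrees, and produces strictly positive weights.*

## 1 Introduction

We consider BSTs on the keys $1<2<\cdots<n$. The *level* $l_i(T)$ of key $i$ in a BST $T$ is its distance from the root, and $\boldsymbol l(T)=(l_1(T),\dots,l_n(T))$ is the *level vector*. A *weight* is a vector $\boldsymbol w$ of $n$ positive reals. The *cost* of $T$ is its weighted path length
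$$E(T)=E(T,\boldsymbol w)=\sum_i w_i\,l_i(T).$$
A BST is *optimal* if no BST on the same keys is cheaper, and *uniquely optimal* if all others are more expensive. We use the same terms for BSTs on an interval of keys, measuring levels from their own root. The empty tree has cost $0$ and is uniquely optimal on the empty set.

The *optimal region* of $T$ is
$$R(T)=\{\boldsymbol w \mid E(T,\boldsymbol w)\le E(U,\boldsymbol w)\text{ for every BST }U\}.$$
As in [3], the regions of two distinct BSTs $T,T'$ are *adjacent* if, for some weight, the optimal trees are exactly $T$ and $T'$.

Write $(L\;r\;R)$ for the tree with root $r$, left subtree $L$ and right subtree $R$. A *single rotation* replaces a subtree $((A\;x\;B)\;y\;C)$ by $(A\;x\;(B\;y\;C))$, or conversely. Any of $A,B,C$ may be empty.

Onishi and Hoshi [3] showed that each BST is uniquely optimal for some weight, and that a single rotation gives adjacent regions. For the first result they distribute the total weight recursively, giving the fraction $1-1/n^2$ to each root. For the second they design a modified weight, split the trees into three cases according to the positions of $x$ and $y$, and bound the cost in each case. The first result also appears, for the more general search trees on trees, in Sadeh, Kaplan and Zwick [4, Theorem 3.6]. We know of no earlier proof of the second besides that of [3].

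Our proof of adjacency does not design a tie between $T$ and $T'$. It starts from a weight for which $T$ is uniquely optimal and raises $w_x$. The trees with root $x$ keep their cost, and no other tree gains on $T$. So the first tree to catch up with $T$ is the best tree with root $x$, which we arrange to be $T'$.

The ingredients are familiar. Decomposition at the root underlies Knuth's algorithm [2]. Forcing a key to the root by making it heavy is the idea of [3], and our Section 3.1 is their argument without its constants. Varying an objective until the optimum changes is the basic step of parametric linear programming [1]. The contribution here is the argument of Section 3.2. No result of these papers is assumed.

In section 2, we prove one lemma on the weight of the root. In section 3, we derive the two theorems from it. In section 4, we restate them for the convex hull of the level vectors and the associahedron.

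## 2 Weight of the Root

In this section we fix a key $r$ and the weights of all other keys, and let $w_r$ vary.

Placing $L$ and $R$ below $r$ adds one to the level of each of their keys. Hence
$$E((L\;r\;R))=E(L)+E(R)+\sum_{i\ne r}w_i. \tag{1}$$
This cost does not involve $w_r$, and it is smallest exactly when $L$ and $R$ are both optimal. On the other hand, a tree whose root is not $r$ costs at least $w_r$. Such a tree cannot be optimal once $w_r$ exceeds the smallest value of (1). This proves the following lemma.

**Lemma 1** *Fix the weights of all keys other than $r$.*

*(a) For every $w_r$, the cheapest trees with root $r$ are the trees $(L\;r\;R)$ with $L$ and $R$ optimal.*

*(b) For all sufficiently large $w_r$, these are exactly the optimal trees.*

## 3 Properties of Optimal Regions

In this section we prove the two theorems of [3].

### 3.1 Existence and convexity

We show by induction on the number of keys that every BST is uniquely optimal for some weight. There is nothing to prove for the empty tree. For $T=(L\;r\;R)$, choose weights on the disjoint key sets of $L$ and $R$ that make each of them uniquely optimal. By Lemma 1(b), a large $w_r$ makes $T$ uniquely optimal.

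The region $R(T)$ is defined by linear inequalities, so it is convex. We have proved:

**Theorem 1** *Every BST is uniquely optimal for some positive weight. Its optimal region is non-empty and convex.*

### 3.2 Adjacency

Let $T$ and $T'$ differ by a single rotation. We show, by induction on the number of keys, that for some weight the optimal trees are exactly $T$ and $T'$.

**Rotation at the root.** Name the trees so that
$$T=((A\;x\;B)\;y\;C),\qquad T'=(A\;x\;(B\;y\;C)).$$
By Theorem 1, choose weights that make $A$, $B$ and $C$ uniquely optimal. By Lemma 1(b), choose $w_x$ so large that $(A\;x\;B)$ is uniquely optimal. Then choose $w_y$ so large that both $T$ and $(B\;y\;C)$ are uniquely optimal on their keys. Now

- $T$ is the unique cheapest of all trees;
- $T'$ is the unique cheapest tree with root $x$, by Lemma 1(a).

Raise $w_x$ by $\delta=E(T')-E(T)>0$. This adds $\delta\,l_x(U)$ to the cost of each tree $U$.

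The trees with root $x$ keep their costs, so $T'$ is still their unique cheapest. Every other tree goes up by at least $\delta$, and $T$ goes up by exactly $\delta$, so $T$ is still the unique cheapest of those. By the choice of $\delta$, the costs of $T$ and $T'$ are now equal. Hence the optimal trees are exactly $T$ and $T'$.

**Rotation below the root.** Up to left-right symmetry, $T=(L\;r\;R)$ and $T'=(L'\;r\;R)$, where $L$ and $L'$ differ by a single rotation. By induction, choose weights on the keys of $L$ whose optimal trees are exactly $L$ and $L'$. By Theorem 1, make $R$ uniquely optimal. By Lemma 1(b), a large $w_r$ makes the optimal trees exactly $T$ and $T'$.

This completes the proof of the main theorem.

**Theorem 2** *If two BSTs $T$ and $T'$ differ by a single rotation, there is a positive weight $\boldsymbol w$ such that*
$$E(T,\boldsymbol w)=E(T',\boldsymbol w)<E(U,\boldsymbol w)\quad\text{for every BST }U\ne T,T'.$$
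*That is, their optimal regions are adjacent.*

The geometric form of adjacency follows. The rotation changes the level of $x$, so the equation $E(T,\boldsymbol w)=E(T',\boldsymbol w)$ defines a hyperplane $H$. The two regions lie on opposite sides of $H$, and
$$R(T)\cap H=R(T')\cap H=R(T)\cap R(T').$$
The finitely many strict inequalities of Theorem 2 persist near its weight. So this common face contains a non-empty open subset of $H$ and has dimension $n-1$. In the same way, Theorem 1 shows that both regions have dimension $n$.

**Corollary 1** *If two BSTs differ by a single rotation, their optimal regions share a facet.*

[**Remark**] The modified weight of [3] gives equal weights to $x$ and $y$, and equal total weights to $A$, $B$ and $C$. This needs an adjustment when exactly one of $A$ and $C$ is empty. For example, take $\boldsymbol l(T)=(1,0,1)$ and $\boldsymbol l(T')=(0,1,2)$. If $w_1=w_2$, then $E(T')-E(T)=w_3>0$, so there is no tie. The proof above needs no special case. Here it may start from $\boldsymbol w=(1,3,1)$ and raise $w_1$ by $\delta=3$:

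| level vector | $(1,0,1)$ | $(0,1,2)$ | $(0,2,1)$ | $(1,2,0)$ | $(2,1,0)$ |
|---|---|---|---|---|---|
| cost for $(1,3,1)$ | **2** | 5 | 7 | 7 | 5 |
| cost for $(4,3,1)$ | **5** | **5** | 7 | 10 | 11 |

## 4 Relation with Convex Hull and Associahedron

In this section we translate the theorems to the polytope $\mathrm{conv}(\mathcal L_n)$, where $\mathcal L_n$ is the set of level vectors of all BSTs with $n$ keys.

The face of $\mathrm{conv}(\mathcal L_n)$ that minimizes $\boldsymbol l\cdot\boldsymbol w$ is the convex hull of the level vectors of the optimal trees. For the weight of Theorem 1, this face is the point $\boldsymbol l(T)$, and no other tree has that level vector. For the weight of Theorem 2, it is the segment from $\boldsymbol l(T)$ to $\boldsymbol l(T')$.

The graph of the $(n-1)$-dimensional associahedron has the BSTs with $n$ keys as vertices and the single rotations as edges (see [5, 6]). We therefore recover the polyhedral statement of [3].

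**Corollary 2** *The map $T\mapsto\boldsymbol l(T)$ is a bijection from the vertices of the $(n-1)$-dimensional associahedron to the vertices of $\mathrm{conv}(\mathcal L_n)$, and it sends edges to edges.*

## 5 Conclusion

We have derived both theorems of Onishi and Hoshi from the fact that the cost of a tree does not depend on the weight of its root. Raising a weight far enough makes a chosen key the root, which gives existence. Raising the weight of a child of the root until the first tie gives adjacency.

A single rotation is sufficient for adjacency but, as observed in [3], not necessary. The question raised there of characterizing all adjacent pairs is not addressed here.
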